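# Identifiable but Intractable: Hardness of Causal Discovery in Topological Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In identifiable additive noise models, the causal order is the one that compresses the data best. We show that, unless NP = RP, no efficient algorithm finds it in the worst case. We construct models on $p$ variables with Gaussian noise, no hidden confounders and at most nine parents per node, in which every wrong order has a code length per sample that is larger by a constant. Exhaustive search finds a correct order from polynomially many samples. Yet no polynomial-time algorithm, whether it uses scores, tests or anything else, can guarantee at most $p/50$ misoriented edges. Under the randomized exponential time hypothesis, this takes exponential time. Without the constant gap, it is also hard to come within a constant per variable of the best code length.

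These results hold in three settings: models built from a fixed finite set of analytic mechanisms, even when the density is given; faithful, smooth causal additive models, in which the functions leaving one root are exponentially steep; and linear models in two contexts that share their noise variances. None of our instances is strongly faithful.

## 1 INTRODUCTION

Learning a causal graph from observations raises two questions: whether the distribution determines the graph, and whether we can compute it. For additive noise models, the first is well understood. Nonlinearity breaks the symmetry between cause and effect [Peters et al., 2014], and the causal order then attains the shortest code length [Bühlmann et al., 2014].

The second question is less settled. Exact minimization over orders takes exponential time [Silander and Myllymäki, 2006]. Methods such as TOPIC [Xu et al., 2025] therefore build the order one node at a time. TOPIC calls an oracle for the next node, analyzes this oracle in terms of Kolmogorov complexity under a pairwise asymmetry assumption, and approximates it with a regression score. One would like to know that some efficient oracle succeeds whenever compression clearly singles out the causal order.

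The classical hardness results do not exclude this. They concern arbitrary scores, or distributions that arise from hidden variables or selection [Chickering, 1996, Chickering et al., 2004]. Rajendran et al. [2021] suggest that natural model assumptions might circumvent them, and other structure does help: equal noise variances and tree-shaped graphs both lead to polynomial time [Gao et al., 2020, Jakobsen et al., 2022].

In this work, we show that correct specification, sparsity and a constant gap in code length together are not enough. Unless NP = RP, no polynomial-time learner finds the causal order under these conditions, although polynomially many samples determine it. The learner is unrestricted: it sees the raw data and may process them in any way.

The construction starts from the fact that all orders of a linear Gaussian model compress equally well. If the coefficients depend on a switch variable, an order stays optimal exactly when its residual variances do not depend on the switch. We design the coefficients so that these orders are the satisfying assignments of a formula. The data can be sampled from the formula alone, while the causal graph spells out its solution.

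Section 3 develops this reduction. Section 4 instantiates it for analytic mechanisms (Theorem 4.1), causal additive models (Theorem 4.2) and two contexts (Theorem 4.3).

## 2 PRELIMINARIES

We first fix the models, and then say what it means to learn them.

### 2.1 Problem Setup

A *Gaussian additive noise model* on $p$ variables consists of a DAG $G^*$ and equations

$$X_j=f_j(X_{\mathrm{pa}_j})+N_j ,$$

where the $N_j\sim\mathcal N(0,\sigma_j^2)$ are independent and $f_j$ depends on every parent. It is a *causal additive model* if $f_j=\sum_{i\in \mathrm{pa}_j}f_{ij}(X_i)$.

In the *homogeneous* domain we observe i.i.d. samples of $X$. In the *heterogeneous* domain each sample also carries a fair binary context label. The functions $f_j$ may depend on the label, but the variances $\sigma_j^2$ may not. We treat the label as a root that comes first in every order, is always conditioned on, and is not counted in $p$.

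A *learner* is a randomized algorithm that draws samples and returns an order $\tau$ of the nodes. Reading one bit of a sample takes one step. The learner *achieves* a goal on a model if it meets the goal with probability at least $2/3$. Following Rolland et al. [2022], $d_{\mathrm{TOP}}(\tau)$ counts the edges of $G^*$ that point backwards in $\tau$.

### 2.2 Causal Discovery by Compression

Let $v(j\mid S)=\mathbb E\operatorname{Var}(X_j\mid X_S)$, and let $\tau_{<j}$ be the set of predecessors of $j$. Regressing each variable on its predecessors and encoding the residuals with a Gaussian code costs

$$L(\tau)=\sum_j \tfrac12\log\big(2\pi e\,v(j\mid\tau_{<j})\big)$$

nats per sample. With $h$ the differential entropy, the *regret* of $\tau$ is

$$R(\tau)=L(\tau)-h(X)=\sum_j r(j\mid\tau_{<j}),\qquad r(j\mid S)=\tfrac12\log\big(2\pi e\,v(j\mid S)\big)-h(X_j\mid X_S)\ge0 .$$

The regret is the smallest Kullback–Leibler divergence from the data distribution to a Gaussian additive noise model with order $\tau$. It vanishes on the topological orders of $G^*$.

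**Definition 2.1.** *[Margin] A model has margin $\gamma>0$ if $R(\tau)\ge\gamma$ for every order $\tau$ that is not topological for $G^*$.*

A margin makes $G^*$ identifiable among Gaussian additive noise models. Any such model with the same distribution has an order of regret zero, which is then topological for $G^*$. Along this order, the mechanisms of both models are the conditional means.

Restricting the regressions to a class that contains the true mechanisms can only widen the gap. In particular, a margin implies the separation condition $\xi_p\ge\gamma/p$ of Bühlmann et al. [2014]. As in their analysis, this suffices statistically.

**Proposition 2.2.** *[Exhaustive Search] Fix $K$ and $d$. Suppose that each $f_j$ is a sum of at most $K$ terms $c\,\phi(X_{i_1},\dots,X_{i_d})$, where $|c|\le B$ and $\phi$ belongs to a known list of $K$ efficiently computable functions. Suppose that all variables, and all these functions evaluated at any variables, have fourth moments at most $B$, and that $\sigma_j^2\ge1/2$. Then for $\varepsilon\in(0,1)$, some learner achieves $R(\tau)\le\varepsilon$ with $B^{O(1)}\varepsilon^{-2}p^2\log p$ samples, in time $2^p\,\mathrm{poly}(p,B,1/\varepsilon)$.*

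The proof is in Appendix A.1. For $\varepsilon<\gamma$, this learner returns a topological order. We will show that its running time cannot be avoided, in the following sense.

**Definition 2.3.** *[Intractability] A family of models is intractable if there are constants $\gamma,\delta,c>0$ for which the following hold.*

1. *Unless NP = RP, no polynomial-time learner achieves $d_{\mathrm{TOP}}\le p/50$ on all members with margin $\gamma$.*
2. *Under the randomized exponential time hypothesis, no learner with running time $O(2^{\delta p})$ does so.*
3. *Unless NP = RP, no polynomial-time learner achieves $R(\tau)\le cp$ on all members.*

The randomized exponential time hypothesis states that, for some $s>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{sn})$.

## 3 FRAMEWORK

We turn a formula into an ordering problem, the ordering problem into a family of Gaussian distributions, and violated constraints into regret.

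### 3.1 Ordering Problem

We call a CNF formula *sparse* if each clause has at most three literals, on distinct variables, and one of the following holds:

- every variable occurs in at most three clauses;
- every clause has exactly three literals, and every variable occurs in at most five clauses.

From a sparse formula $\varphi$ we build disjoint *triples* of nodes, each with two *ends* and a *middle*, and a set of *arcs*.

**Variables.** Variable $i$ gets the triple $(x_i,m_i,\bar x_i)$, whose ends are its two literals. For a literal $\ell$, we write $m(\ell)$ for the middle of its variable.

**Clauses.** Write a clause as $\ell_1\vee\ell_2\vee\ell_3$. If it has three literals, name them so that the variable of $\ell_2$ has a smaller index than that of $\ell_1$. If it has two, set $\ell_3=\ell_1$. If it has one, set $\ell_3=\ell_2=\ell_1$. For $k\in\{1,3\}$, the clause gets a triple $(e_k,g_k,\bar e_k)$, the *copy* of $\ell_k$, with arcs

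$$\ell_k\to e_k,\qquad \bar\ell_k\to\bar e_k,\qquad g_k\to m(\ell_k).$$

It also gets the three arcs

$$\ell_2\to\bar e_1,\qquad g_1\to\bar e_3,\qquad g_3\to m(\ell_2).$$

The tails of arcs are literals and clause middles. The heads are clause ends and variable middles. Thus no node is both a tail and a head. Let $A(w)$ be the set of tails of arcs into $w$. It has at most six elements for a variable middle and at most two for a clause end. All degrees are bounded by a constant.

In a given order, a triple is *straight* if its middle lies between its ends. An order is *admissible* if every tail precedes its heads and every triple is straight. From any order we *read* an assignment, in which variable $i$ is true if $x_i$ precedes $m_i$.

**Lemma 3.1.** *[Orders and Assignments]*

*(a) Suppose that an order respects the arcs of a clause, and that the triples of this clause and of its variables are straight. Then the assignment read from the order satisfies the clause, and $e_k$ precedes $g_k$ exactly when $\ell_k$ is true.*

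*(b) Every satisfying assignment is read from some admissible order.*

We prove this in Appendix A.2. In particular, if $\varphi$ has exactly one satisfying assignment, then all admissible orders arrange each triple in the same way.

### 3.2 Mechanisms

For a real *switch* $\theta$, let

$$\rho=\tfrac35\cos\theta,\qquad \beta=\frac{\tfrac35\sin\theta}{1-\rho},\qquad \Sigma(\theta)=\begin{pmatrix}1&\beta&\rho\\ \beta&1+\beta^2&\beta\\ \rho&\beta&1\end{pmatrix}.$$

Index the rows by a triple $(a,b,c)$. The principal minors are as follows.

| Index set | $\{a\}$, $\{c\}$ | $\{a,b\}$, $\{b,c\}$ | $\{a,b,c\}$ | $\{b\}$ | $\{a,c\}$ |
|---|---|---|---|---|---|
| Minor | $1$ | $1$ | $16/25$ | $1+\beta^2$ | $1-\rho^2$ |

Here we used $\det\Sigma=1-\rho^2-\beta^2(1-\rho)^2=16/25$.

Conditional variances are ratios of these minors. Along both straight orders they equal $1,1,16/25$, whatever $\theta$ is. Every other order starts with $\{b\}$ or with $\{a,c\}$, and so meets a variance that depends on $\theta$.

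Give each triple an independent $\mathcal N(0,\Sigma(\theta))$ vector, and collect these vectors in $Y$. Then set

$$W_w=Y_w+2\sin\theta\sum_{u\in A(w)}Y_u .\tag{1}$$

Tails are never heads, so $W_u=Y_u$ for every tail $u$. Sampling $W$ requires only $\varphi$ and $\theta$.

**Lemma 3.2.** *[Admissible Orders Are Causal] Fix an admissible order. For every $\theta$, the vector $W$ follows the linear model*

$$W_w=\sum_{i\in \mathrm{pa}_w}b_{iw}(\theta)\,W_i+N_w .\tag{2}$$

*The $N_w$ are independent centered Gaussians, with variance $16/25$ if $w$ is last in its triple and $1$ otherwise. The set $\mathrm{pa}_w$ consists of $A(w)$, the earlier members $w'$ of the triple of $w$, and their sets $A(w')$. It has at most eight elements.*

*The $b_{iw}$ belong to a fixed finite set of analytic functions that are bounded and have bounded derivatives. They depend on the order only through the arrangement of the triples. The edge between $x_i$ and $m_i$ has coefficient $3/5$ at $\theta=\pi/2$.*

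### 3.3 Score

Let $V_\theta(w\mid S)=\operatorname{Var}(W_w\mid W_S)$ for fixed $\theta$. Given closed intervals $I_0$ and $I_1$ centered at $0$ and $\pi/2$, we call $w$ *costly* in the order $\tau$ if

$$\inf_{\theta\in I_1}V_\theta(w\mid\tau_{<w})\ \ge\ \tfrac54\,\sup_{\theta\in I_0}V_\theta(w\mid\tau_{<w}).$$

We write $D(\tau)$ for the number of costly nodes.

**Lemma 3.3.** *[Violations Are Costly] There are intervals $I_0,I_1$ of positive length, independent of $\varphi$, such that the following hold in every order.*

*(a) If a tail comes after one of its heads, then its earliest head is costly.*

*(b) If a triple is not straight, but all arcs that touch it are respected, then it contains a costly node.*

We fix these intervals from now on. Every order that is not admissible then has a costly node. We next let a root variable $X_0$ operate the switch.

**Lemma 3.4.** *[Costly Nodes Cause Regret] Let $X_w=\mu(X_0)+W_w$, where, given $X_0$, the vector $W$ follows (1) with $\theta=\theta(X_0)$. Suppose that $\theta$ falls into each of $I_0$ and $I_1$ with probability at least $q>0$. Then every order that starts with $X_0$ has $R(\tau)\ge\gamma_0D(\tau)$, where $\gamma_0>0$ depends only on $q$.*

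Appendix A.3 proves Lemmas 3.2 to 3.4. The following definition collects what an instantiation has to provide. In it, $D(\tau)$ refers to $\tau$ with the root deleted.

**Definition 3.5.** *[Encoding] An encoding assigns a model $M_\varphi$ to every sufficiently large satisfiable sparse formula. Its nodes are those of Section 3.1 and one root. For a constant $\gamma>0$, we require the following.*

- *(E1) From $\varphi$ alone, one can efficiently sample a distribution within total variation $O(8^{-p})$ of that of $M_\varphi$.*
- *(E2) For some admissible order, every edge of $M_\varphi$ leaves the root or appears in (2). The edge between $x_i$ and $m_i$ is present for every $i$.*
- *(E3) $R(\tau)\ge\gamma$ unless $\tau$ starts with the root and $D(\tau)=0$. Moreover, $R(\tau)\ge\gamma D(\tau)-O(\log p)$ for all $\tau$.*

**Theorem 3.6.** *[Hardness] The models of any encoding form an intractable family. This remains true if the learner is also given $\varphi$.*

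We provide the proof in Appendix A.4. A uniquely satisfiable formula yields a model with a margin, and its causal order reveals the solution. A formula with a satisfiability gap yields the bound on compression.

## 4 INSTANTIATION

We give three encodings. Each has at most nine parents per node, noise variances in $\{16/25,1\}$ and no hidden variables. All proofs are in Appendix B.

### 4.1 Homogeneous Domain

We first take $X_0\sim\mathcal N(0,1)$, $\theta=X_0$ and $\mu=X_0^2$. By Lemma 3.2, this gives the equations

$$X_w=X_0^2+\sum_{i\in\mathrm{pa}_w}b_{iw}(X_0)\,(X_i-X_0^2)+N_w .\tag{3}$$

**Theorem 4.1.** *[Analytic Mechanisms] There is a fixed finite set of real-analytic functions, and an intractable family of Gaussian additive noise models that takes all its mechanisms from this set. The family stays intractable if the learner is given the exact density. Exhaustive search recovers a topological order of each member with constant margin from $O(p^2\log p)$ samples.*

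No mechanism here depends on $p$, and estimation plays no role in the hardness. The obstacle is visible at the second step of any top-down method. Both $r(x_i\mid\{0\})$ and $r(\bar x_i\mid\{0\})$ are zero, so both literals pass every test for a Gaussian residual that is independent of $X_0$. For a uniquely satisfiable formula, only the true literal can start a valid continuation.

The mechanisms in (3) are not additive. To remove the interactions, we use only two positions of the switch, and shift all variables by $p$ in one of them. Each variable then reveals the position by itself, so a univariate function can apply the correct slope.

**Theorem 4.2.** *[Causal Additive Models] There is an intractable family of causal additive models with Gaussian noise that has the following properties.*

1. *Each distribution is faithful to its graph.*
2. *Each $f_{ij}$ is nonlinear and infinitely differentiable. It is a linear combination, with coefficients bounded by a constant, of four known functions that depend only on $p$.*
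3. *All $f_{ij}$ have slopes bounded by a constant, except on the edges that leave one root. There, they contain a smooth step of height $p$ and width $2\cdot8^{-p}$.*

*Exhaustive search recovers a topological order of each member with constant margin from $\mathrm{poly}(p)$ samples.*

These models satisfy causal sufficiency, faithfulness and the additive model assumption of Xu et al. [2025]. An oracle for the next node yields a learner after $p$ calls. Hence, unless NP = RP, no oracle that runs in polynomial time on samples is correct with probability $1-1/(3p)$ per call on this family. This applies to every efficient approximation of Kolmogorov complexity, and equally to oracles that do not use compression.

### 4.2 Heterogeneous Domain

If the switch is an observed context, no nonlinearity is needed. We use $\theta=0$ in one context and $\theta=\pi/2$ in the other.

**Theorem 4.3.** *[Two Contexts] There is an intractable family of linear Gaussian models in two contexts, in which the edge weights differ between contexts and the noise variances do not. It stays intractable if the learner is given both covariance matrices. Exhaustive search recovers a topological order of each member with constant margin from $O(p^2\log p)$ samples.*

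*Moreover, given two rational covariance matrices, it is NP-complete to decide whether some order gives every variable the same residual variance under both.*

Invariance of residual variances is an established way to orient edges across contexts [Wang et al., 2018]. The theorem shows that exploiting it fully is hard, even when it determines the whole graph.

## 5 RELATED WORK

To our knowledge, no earlier result shows that the causal order of an identifiable, correctly specified additive noise model is hard to compute.

**Hardness.** Optimizing a Bayesian network score is NP-hard [Chickering, 1996]. The closest earlier result is that of Chickering et al. [2004], who prove hardness in the large-sample limit for discrete distributions that arise from hidden variables or selection. Bhattacharyya et al. [2025] extend it to the case in which a network with few parameters is promised to exist. Both seek a small network, whereas our target is a unique causal graph with a margin. Mokhtarian et al. [2021] give unconditional lower bounds on the number of conditional independence tests. These are polynomial in $p$ at bounded in-degree.

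**Score-based.** Bühlmann et al. [2014] prove consistency for the exact score minimizer and use a greedy search in practice. Suhr et al. [2026] study how far combinatorial search for nonlinear models can be scaled. Polynomial guarantees are known for trees [Jakobsen et al., 2022] and under equal variances or similar conditions [Gao et al., 2020, Rajendran et al., 2021]. Our results show that a margin and bounded in-degree cannot replace such assumptions.

**Ordering-based.** RESIT [Peters et al., 2014] and SCORE [Rolland et al., 2022] select one node at a time with polynomially many tests. Kang et al. [2026] order nodes by local Fisher information. Such methods need each wrong choice to be detectable at the step where it is made. A margin only says that a wrong choice incurs regret at some step. Theorem 4.2 shows that the difference matters even where RESIT and SCORE are correct at the population level.

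**Techniques.** Straightness is the betweenness constraint of Opatrny [1979], and encoding clauses as cycles goes back to reductions such as that of Papadimitriou [1979]. We need a version with disjoint triples that preserves uniqueness. We also use variable splitting [Tovey, 1984], and padding in the spirit of Feige et al. [2000].

## 6 CONCLUSION

We showed that the causal order of a sparse Gaussian additive noise model can be identifiable, separated from all wrong orders by a constant in code length, and learnable from polynomially many samples, and still be out of reach of every efficient algorithm unless NP = RP. A guarantee for efficient search must therefore rest on more than the margin by which the true model compresses best.

**Limitations.** Our results concern the worst case and depend on standard complexity assumptions. The models of Theorems 4.1 and 4.3 are not faithful: a tail in $A(m_i)$ is a parent of the last node in the triple of $m_i$, yet the two are independent given the root. The models of Theorem 4.2 are faithful, but this dependence is exponentially weak. We therefore make no claim under strong faithfulness. Theorem 4.2 also does not exclude learners whose running time is polynomial in the slope of the steps at the root. Theorem 4.1 has no such steps, but its mechanisms are not additive.

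**Future Work.** It remains open whether causal additive models stay hard when all slopes are polynomially bounded. It is also open at which in-degree, between the tractable value one and our value nine, hardness begins.

## A Theory for the Framework

### A.1 Proof of Proposition 2.2

Let $\eta=\varepsilon/(3p)$. A *candidate* for node $j$ is a sum of at most $K$ terms with coefficients on a grid. We choose the grid so that some candidate on the true parents has squared-error risk at most $\sigma_j^2+\eta$. There are $\mathrm{poly}(p,B,1/\varepsilon)$ candidates.

Each risk is a linear combination of a constant number of second moments, with coefficients $O(B^2)$. There are $p^{O(1)}$ such moments in total, and each is the mean of a variable with variance at most $B$. With the stated sample size, median-of-means estimates therefore give all risks to within $\eta$, with probability at least $2/3$.

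Let $\hat v(j\mid S)$ be $\eta$ plus the smallest estimated risk of a candidate that uses only $S$. Then $\hat v\ge v$ always, and $\hat v\le\sigma_j^2+3\eta$ along a topological order $\tau^*$. Dynamic programming over subsets finds the order $\hat\tau$ that minimizes the resulting score $\hat L$. It satisfies

$$L(\hat\tau)\le\hat L(\hat\tau)\le\hat L(\tau^*)\le L(\tau^*)+3p\eta=L(\tau^*)+\varepsilon .\qquad\square$$

### A.2 Proof of Lemma 3.1

Write $<$ for the order.

**(a)** Since the variable triples are straight, a true literal precedes its middle and a false literal follows it.

If $e_k<g_k$, then $\ell_k<e_k<g_k<m(\ell_k)$, so $\ell_k$ is true. Otherwise $\bar e_k<g_k$, and the same argument shows that $\bar\ell_k$ is true. This proves the second claim.

If all three literals were false, we would obtain the cycle

$$\ell_2<\bar e_1<g_1<\bar e_3<g_3<m(\ell_2)<\ell_2 .$$

**(b)** Fix a satisfying assignment. The *first end* of a copy is $e_k$ if $\ell_k$ is true, and $\bar e_k$ otherwise. Call a clause *late* if $\ell_1$ and $\ell_2$ are both false. In a late clause $\ell_3$ is true, so the clause has three distinct variables. We list the nodes in four phases.

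1. List all true literals.
2. For each clause that is not late, list the first end of the copy of $\ell_1$, then $g_1$, then the first end of the copy of $\ell_3$, then $g_3$. For each late clause, list $e_3$ and then $g_3$.
3. For $i=1,2,\dots$, list $m_i$, then the false literal of variable $i$, and then $\bar e_1,g_1$ for each late clause whose $\ell_2$ belongs to variable $i$.
4. List the remaining clause ends.

Every triple is straight, and the order reads as the given assignment. It remains to check the heads.

In phase 2, an end $e_k$ needs only the true literal $\ell_k$. An end $\bar e_1$ needs $\bar\ell_1$ and $\ell_2$, which are both true because the clause is not late. An end $\bar e_3$ needs the true literal $\bar\ell_3$ and the node $g_1$, which was just listed.

In phase 3, an end $\bar e_1$ needs the true literal $\bar\ell_1$ and the false literal $\ell_2$, which is already listed. The middle $m_i$ needs only clause middles. All of these were listed in phase 2, except for the nodes $g_1$ of late clauses whose $\ell_1$ belongs to variable $i$. Those were listed at the index of $\ell_2$, which is smaller than $i$.

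By phase 4, all tails have been listed. $\square$

### A.3 Proofs of Lemmas 3.2, 3.3 and 3.4

**Lemma 3.2.** The matrix $\Sigma(\theta)$ is invariant under exchanging the two ends, so we may suppose that a triple appears as $a,b,c$. Gaussian regression gives

$$Y_a=N_a,\qquad Y_b=\beta Y_a+N_b,\qquad Y_c=\rho Y_a+\tfrac35\sin\theta\,(Y_b-\beta Y_a)+N_c ,$$

with independent noise of variances $1,1,16/25$. For the last equation, note that $\operatorname{Cov}(Y_c,N_b)=\beta(1-\rho)=\frac35\sin\theta$.

Substituting $Y_w=W_w-2\sin\theta\sum_{u\in A(w)}W_u$ gives (2). All listed parents precede $w$, because the arcs are respected.

In a variable triple, only the middle has tails, which gives at most $2+6$ parents. In a clause triple, only the ends have tails, which gives at most $2+4$. The coefficients are polynomials in $\rho$, $\beta$ and $\sin\theta$ from a finite list.

In a variable triple, the coefficient of $W_a$ in $W_b$ is $\beta$, and that of $W_b$ in $W_c$ is $\frac35\sin\theta$. Both equal $3/5$ at $\theta=\pi/2$. $\square$

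**Lemma 3.3.** Let $S$ be the set of predecessors of the node $w$ under consideration.

(a) Let $u$ be the tail and $w$ its earliest head. The set $S$ contains neither $u$ nor a head of $u$. So $W_S$ is a function of $Y_{-u}$, the vector $Y$ without $Y_u$. By the table of minors, $\operatorname{Var}(Y_u\mid Y_{-u})\ge16/25$. Therefore

$$\tfrac{64}{25}\sin^2\theta\ \le\ \operatorname{Var}(W_w\mid Y_{-u})\ \le\ V_\theta(w\mid S)\ \le\ \operatorname{Var}W_w\ \le\ 1+C\sin^2\theta$$

for an absolute constant $C$. The lower bound is $64/25$ at $\pi/2$, and the upper bound is $1$ at $0$.

(b) If the middle comes first in its triple, let $w$ be the middle. Otherwise the two ends come first, and we let $w$ be the second of them. Let $M$ be the set of earlier members of the triple.

The arcs into the triple are respected, so the tails of $w$ and of $M$ lie in $S$. Hence $W_S$ determines $Y_M$ and $W_w-Y_w$. The arcs out of the triple are respected too, so $W_S$ is a function of $Y_M$ and of the other triples. As the triples are independent,

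$$V_\theta(w\mid S)=\operatorname{Var}(Y_w\mid Y_M),$$

which is $1+\beta^2$ or $1-\rho^2$. Its values at $0$ and $\pi/2$ are $(1,34/25)$ or $(16/25,1)$, respectively.

In all three cases, the ratio at the centers of the intervals exceeds $5/4$. By continuity, sufficiently short intervals work for all of them. $\square$

**Lemma 3.4.** Given $X_0$ and its other predecessors, $X_w$ is Gaussian with variance $V=V_\theta(w\mid S)$. With $\kappa(t)=t-1-\log t\ge0$, its term in the regret is

$$\tfrac12\big(\log\mathbb EV-\mathbb E\log V\big)=\tfrac12\,\mathbb E\,\kappa(V/\mathbb EV).$$

Let $w$ be costly, and put $\lambda=\sqrt{5/4}$. If $\mathbb EV\ge\lambda\sup_{I_0}V$, then $V/\mathbb EV\le1/\lambda$ on $I_0$. Otherwise $V/\mathbb EV\ge\lambda$ on $I_1$. In both cases the term is at least

$$\gamma_0=\tfrac q2\min\{\kappa(\lambda),\kappa(1/\lambda)\}.$$

All other terms of the regret are nonnegative. $\square$

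### A.4 Proof of Theorem 3.6

We use four published results.

- **Isolation** [Valiant and Vazirani, 1986]. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $1/2$, then NP = RP.
- **Exponential isolation** [Calabro et al., 2008]. If 3-SAT on formulas with at most one solution can be solved in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, then so can 3-SAT.
- **Sparsification** [Impagliazzo et al., 2001]. For every $\varepsilon>0$, a 3-CNF formula on $n$ variables can be rewritten, in time $2^{\varepsilon n}\mathrm{poly}(n)$, as an equivalent disjunction of at most $2^{\varepsilon n}$ 3-CNF formulas with $O_\varepsilon(n)$ clauses each.
- **Gap** [Feige, 1998]. Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

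**Simulating a learner.** In (E1), efficient sampling means that the first $t$ bits of every coordinate of $t$ samples can be generated in time $\mathrm{poly}(t,p)$, up to total variation $1/100$. We may thus run a learner with time bound $t\le2^p$ on simulated samples. For large $p$, its success probability on $M_\varphi$ drops by at most $1/100+O(t\,8^{-p})$, and stays above $0.6$.

We stop the learner at its time bound, and we check every assignment that we extract. Its behavior on unsatisfiable formulas is therefore irrelevant. The simulation knows $\varphi$ and may pass it on.

**Margin.** Let $\varphi$ be uniquely satisfiable. By Lemma 3.1, all admissible orders arrange the triples in the same way. By (E2) and Lemma 3.2, each of them, with the root in front, is topological for $M_\varphi$. Any other order does not start with the root or, by Lemma 3.3, has a costly node. Its regret is at least $\gamma$ by (E3). Hence $M_\varphi$ has margin $\gamma$.

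**Part 1.** Let $\psi$ be a uniquely satisfiable 3-CNF formula with $M$ literal occurrences, and fix one of its variables, $z$. Replace every occurrence by a fresh variable, and add $M$ further fresh variables that stand for $z$. Tie together all fresh variables that stand for the same original variable by a cycle of implications.

The resulting formula $\varphi$ is sparse and uniquely satisfiable. It has $2M$ variables and at most $3M$ clauses. So there are at most $8M$ triples, and $p\le24M+1\le25M$.

At least $M+1$ variables $i$ of $\varphi$ stand for $z$. By (E2), the model has an edge between $x_i$ and $m_i$ for each of them, and its direction gives the value of $z$. An order with $d_{\mathrm{TOP}}\le p/50\le M/2$ gets a strict majority of these edges right.

We thus learn $z$ with probability at least $0.6$. Repeating, taking majorities, and doing so for every $z$ solves $\psi$ with high probability. A polynomial-time learner therefore implies NP = RP, by isolation.

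**Part 2.** Suppose that for every $\delta>0$ there is a learner with running time $O(2^{\delta p})$. Given a formula with at most one solution, apply sparsification. Each resulting formula has at most one solution, and Part 1 turns it into models with $p=O_\varepsilon(n)$.

For $\delta$ small enough in terms of $\varepsilon$, we solve all these formulas in total time $2^{2\varepsilon n}\mathrm{poly}(n)$. Since $\varepsilon$ is arbitrary, exponential isolation contradicts the hypothesis.

**Part 3.** Let $\varphi$ be a satisfiable formula of the kind in the gap theorem, with $m$ clauses. It is sparse, and $p=O(m)$.

Consider any order $\tau$. By Lemma 3.3(a), every violated arc shares its tail with an arc into a costly node. By Lemma 3.3(b), every triple that is not straight contains a costly node or touches a violated arc. All degrees are bounded, so only $O(D(\tau))$ clauses fail the hypothesis of Lemma 3.1(a). The assignment read from $\tau$ satisfies all other clauses.

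If $R(\tau)\le cp$, then (E3) gives $D(\tau)\le(cp+O(\log p))/\gamma$. For a small constant $c$ and large $m$, the assignment therefore violates fewer than $\varepsilon_0m$ clauses. No such assignment exists in the other case of the gap theorem. A polynomial-time learner thus decides the gap problem with one-sided error, and NP = RP. $\square$

## B Theory for the Instantiations

We record three facts that we use repeatedly.

**Sampling.** Equation (1) can be evaluated to any number of bits in polynomial time. Every real coordinate that we sample below is a mixture of Gaussians with variance at least one. Hence $O(\log(tp))$ guard bits make the first $t$ bits of $t$ samples correct with probability $0.99$.

**Bounded variances.** We have $V_\theta(w\mid S)\in[1/C,C]$ for an absolute constant $C$. The upper bound follows from (1). For the lower bound, $Y$ is obtained from $W$ by a linear map with boundedly many bounded entries in each row and column. The precision matrix of $W$ therefore has bounded entries.

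**Moving the root.** Let $X_0\sim\mathcal N(0,1)$, and let $\tau'$ be $\tau$ with $X_0$ moved to the front. Conditioning on more variables does not increase $v$, so

$$R(\tau)\ \ge\ R(\tau')+\tfrac12\log v(0\mid\text{all other nodes}).\tag{4}$$

### B.1 Proof of Theorem 4.1

Let $M_\varphi$ be the model (3) for some admissible order, without the edges whose coefficient function vanishes identically. Only finitely many mechanisms occur, and all are analytic.

By Lemma 3.2, the distribution of $M_\varphi$ is that of $X_w=X_0^2+W_w$ with $\theta=X_0$. So $\varphi$ describes its density exactly, and (E1) and (E2) hold.

For (E3), orders that start with $X_0$ are covered by Lemma 3.4. Suppose that an order starts with $w\ne0$. Since $W_w$ is conditionally symmetric,

$$P(X_w>t)\ \ge\ \tfrac12P(X_0^2>t).$$

So $X_w$ is not Gaussian, and $r(w\mid\emptyset)>0$. Only finitely many laws of $X_w$ occur over all formulas, so this term is at least a positive constant.

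It remains to bound the last term of (4). Let $P$ denote the joint density. The terms of

$$\partial_0\log P=-X_0+\sum_wN_w\,\partial_0f_w/\sigma_w^2$$

are orthogonal, because each $N_w$ is centered and independent of everything earlier. They have bounded second moments. Hence $J=\mathbb E(\partial_0\log P)^2=O(p)$.

The variance of a density is at least the inverse of its Fisher information. Applying this to $X_0$ given all other variables, and using Jensen's inequality, gives $v(0\mid\text{all other nodes})\ge1/J$. With (4), this proves (E3).

Theorem 3.6 gives intractability. The mechanisms grow polynomially and all moments of the variables are bounded uniformly in $p$, so Proposition 2.2 applies with constant $B$. $\square$

### B.2 Proof of Theorem 4.2

We define an ideal distribution $Q$ that depends only on $\varphi$, approximate it by a faithful additive model, and show that the regret carries over.

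**The ideal distribution.** Let $X_0\sim\mathcal N(0,1)$, $T=\mathbb 1\{X_0>0\}$, $\theta=\pi T/2$ and $X_w=pT+W_w$. We can sample this distribution $Q$ efficiently. By Lemma 3.2, an admissible order $\tau^*$, with the root in front, has regret zero under $Q$.

The distribution $Q$ satisfies (E3):

- Lemma 3.4 covers the orders that start with the root.
- For $w\ne0$ we have $\operatorname{Var}X_w\ge p^2/4$ and $h(X_w)\le\log2+h(W_w\mid T)=O(1)$. So $r(w\mid\emptyset)\ge\log p-O(1)$.
- The variable $|X_0|$ is independent of $T$ and of all other variables. So $v(0\mid S)\ge\operatorname{Var}|X_0|$ for all $S$, and the last term of (4) is bounded below by a constant.

In particular, all $v(j\mid S)$ under $Q$ are at least a positive constant.

**An additive model.** Fix two smooth, efficiently computable functions with values in $[0,1]$. The first, $\chi$, equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The second, $\zeta$, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put

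$$\phi_0(x)=x\,\chi(x/p),\qquad \phi_1(x)=\phi_0(x-p),\qquad \phi_2(x)=p\,\zeta(8^px).$$

The slopes of $\phi_0$ and $\phi_1$ are bounded by a constant. With the coefficients of Lemma 3.2 for $\tau^*$, define

$$X_w=\phi_2(X_0)+\sum_{i\in\mathrm{pa}_w}\Big(b_{iw}(0)\,\phi_0(X_i)+b_{iw}(\tfrac\pi2)\,\phi_1(X_i)\Big)+N_w .\tag{5}$$

We drop the edges on which both coefficients vanish. All remaining functions are bounded and not constant, hence nonlinear.

Generate $Q$ from (2) with the same $X_0$ and the same noise. Suppose that $|X_0|\ge8^{-p}$ and $|W_i|\le p/4$ for all $i$. Then $\phi_2(X_0)=pT$, and

$$\phi_t(pT+W_i)=W_i\,\mathbb 1\{T=t\}\qquad\text{for }t\in\{0,1\}.$$

By induction along $\tau^*$, the solution of (5) equals $pT+W$. This event fails with probability at most $8^{-p}+pe^{-\Omega(p^2)}$. So (5) is within total variation $O(8^{-p})$ of $Q$. Under both distributions, all fourth moments are $O(p^4)$.

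**Faithfulness.** The parameters for which a linear Gaussian model is unfaithful form a proper algebraic set [Spirtes et al., 2000, Theorem 3.2]. By rescaling the variables, the same holds for the coefficients when the noise variances are fixed. Choose faithful coefficients $c_{ij}\in[-1,1]$ for the graph and variances of (5), and replace each $f_{ij}$ by

$$f^s_{ij}(x)=(1-s)f_{ij}(x)+s\,c_{ij}\,x .$$

These functions grow at most linearly, and the system is triangular. So for complex $s$ near any real value, we have

$$\sum_j\frac{(x_j-\operatorname{Re}f_j^s)^2}{\sigma_j^2}\ge c'|x|^2-C',\qquad \sum_j\frac{(\operatorname{Im}f_j^s)^2}{\sigma_j^2}\le C'|\operatorname{Im}s|^2(1+|x|^2),$$

with constants $c',C'>0$ that may depend on the model. The joint density is therefore dominated by a Gaussian function of $x$, locally uniformly in $s$. It follows that every marginal density is continuous in $x$ and real-analytic in $s$.

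Let $i$ and $j$ be d-connected given $S$. At $s=1$, the identity $P_{ijS}P_S=P_{iS}P_{jS}$ between marginal densities fails at some point. By analyticity, it fails at that point for all but countably many $s$. Hence the model is faithful for all but countably many $s$.

By dominated convergence, we can choose such an $s>0$ so small that the bounds on total variation and fourth moments persist. This defines $M_\varphi$. It has the three properties in the theorem, with the basis $\phi_0,\phi_1,\phi_2$ and the identity. It also satisfies (E1) and (E2).

**Stability of the regret.** Let two distributions be within total variation $\varepsilon$, and have fourth moments at most $B$. We claim that their values $v$ and $v'$ of $v(j\mid S)$ differ by at most $8\sqrt{B\varepsilon}$.

Let $g=\mathbb E[X_j\mid X_S]$ under the first distribution, and let a bar denote clipping to $[-H,H]$. Clipping is a contraction, so $\mathbb E(\bar X_j-\bar g)^2\le v$. Under the second distribution,

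$$v'\ \le\ \mathbb E'(X_j-\bar g)^2\ \le\ \mathbb E'(\bar X_j-\bar g)^2+4\,\mathbb E'\big[X_j^2\,\mathbb 1\{|X_j|>H\}\big]\ \le\ v+4H^2\varepsilon+4B/H^2 .$$

Taking $H^4=B/\varepsilon$, and exchanging the two distributions, proves the claim.

We apply it to $Q$ and $M_\varphi$. All $v(j\mid S)$ under $Q$ are bounded below, so their scores $L(\tau)$ differ by $O(p^3\,8^{-p/2})$, uniformly in $\tau$. Under both distributions, $R(\tau)=L(\tau)-L(\tau^*)$. Hence (E3) passes from $Q$ to $M_\varphi$ for large $p$, with half the constant.

Theorem 3.6 gives intractability, and Proposition 2.2 applies with $B=\mathrm{poly}(p)$. $\square$

### B.3 Proof of Theorem 4.3

Let the root be the context label $T$, and set $\theta=\pi T/2$ and $X=W$. By Lemma 3.2, an admissible order gives a linear Gaussian model in each context, with the same noise variances in both.

The distribution depends only on $\varphi$, so (E1) and (E2) hold. The label comes first in every order, so Lemma 3.4 with $q=1/2$ gives (E3). Theorem 3.6 gives intractability. Proposition 2.2 applies with the terms $\mathbb 1\{T=t\}X_i$ and constant $B$.

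At $\theta=0$ we have $(\rho,\beta)=(3/5,0)$, and at $\theta=\pi/2$ we have $(\rho,\beta)=(0,3/5)$. Both covariance matrices are thus rational and computable from $\varphi$ in polynomial time.

By Lemmas 3.2 and 3.3, an order gives the same residual variances under both matrices exactly when it is admissible. By Lemma 3.1, such an order exists exactly when $\varphi$ is satisfiable. Satisfiability of sparse formulas is NP-hard, by the gap theorem. Finally, a proposed order can be checked by Gaussian elimination, so the problem is in NP. $\square$
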